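\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}

\title{A Short Proof of Bicriteria Guarantees for the Threshold Activation Problem by Reverse Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Threshold Activation Problem (TAP) asks for a smallest seed set $A^*$ whose expected activation reaches $T$. Kuhnle, Pan, Alim and Thai stated bicriteria and running time bounds for their algorithm STAB, in the triggering model with external influence. We give a short proof of these bounds for a greedy algorithm that uses reverse samples in place of STAB's sketches. Some change is unavoidable: we show that the statement is false for STAB itself.

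Suppose $T\ge1$ and $A^*\neq\emptyset$, and let $\alpha,\eta\in(0,1)$. With probability at least $1-\eta$, the output $A$ has size at most $(1+\ln T)|A^*|$, which improves the stated factor $1+4\alpha T+\log T$. Moreover, either its expected activation is at least $T-2\alpha T$, or the algorithm correctly reports that the cost-effectivity assumption fails and the expected activation exceeds $T-|A^*|$. On the same event the running time is $O(\alpha^{-2}\log(n/\eta)(n+m)|A|)$ for $n$ nodes and $m$ edges. The time bound assumes that triggering sets can be drawn in linear time, and that the externally activated set can be listed in time linear in its size or queried in constant time per node. The only result quoted in the proof is the Chernoff bound.
\end{abstract}

\section{Introduction}\label{sect:intro}
A viral marketing campaign recruits a few users of a social network and relies on them to influence others. Influence maximization \cite{KKT} fixes the number of these seeds. The \emph{threshold activation problem} (TAP) instead fixes a target $T$ for the expected activation $\sigma$, and asks for a smallest set $A^*$ that meets it.

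Kuhnle et al.\ \cite{KPAT} study TAP for the triggering model combined with external influence. Their main theorem \cite[Theorem~4]{KPAT} concerns an algorithm called STAB, under a \emph{cost-effectivity assumption} (CEA). It asserts that with probability at least $1-\eta$ the output $A$ satisfies
\begin{align}
\sigma(A)&\ge T-2\alpha T,\label{eq:act}\\
|A|&\le(1+4\alpha T+\log T)\,|A^*|,\label{eq:size}
\end{align}
and that the faster version of STAB runs in time
\begin{equation}
O\big(\alpha^{-2}\log(n/\eta)\,(n+m)\,|A|\big).\label{eq:time}
\end{equation}
Without CEA, the algorithm may stop on a small marginal gain, and \eqref{eq:act} is replaced by
\begin{equation}
\sigma(A)\ge T-(1+\varepsilon)|A^*|,\label{eq:fallback}
\end{equation}
where their proof takes $\varepsilon=4\alpha T$. That proof uses a greedy analysis for approximately submodular functions, a reduction to average reachability, and a second layer of estimation by reachability sketches \cite{SKIM}.

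This paper contributes the following.
\begin{itemize}
\item We prove \eqref{eq:act}--\eqref{eq:fallback} for a greedy algorithm on reverse samples, without any of those three ingredients (Theorem~\ref{thm:main}). The size bound comes from adding two inequalities, one for each stopping test. This also removes $4\alpha T$ from \eqref{eq:size}, and removes $\varepsilon$ from \eqref{eq:fallback} when the algorithm stops on a small gain. We exclude the trivial cases $T<1$ and $A^*=\emptyset$. The bound \eqref{eq:time} needs the assumptions on sampling cost in Section~\ref{sect:cost}.
\item We do not prove the theorem for STAB as printed, because it is false. No algorithm that sees external influence only through samples, and spends $\Omega(n)$ time on each, can guarantee \eqref{eq:act}--\eqref{eq:time} (Proposition~\ref{prop:lower}). Thus both a change of algorithm and some assumption on sampling cost are necessary.
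\item Under CEA, our argument also gives \eqref{eq:act} and \eqref{eq:size} for STAB itself, with its second estimator and much larger parameters, but without \eqref{eq:time} (Proposition~\ref{prop:stab}).
\end{itemize}

Section~\ref{sect:model} describes the model. Section~\ref{sect:tap} contains the greedy analysis, the algorithm and the main theorem. Section~\ref{sect:stab} treats STAB and is not needed for the main proof. Section~\ref{sect:rw} discusses earlier work and the ideas taken from it.

\section{Models of influence}\label{sect:model}
Let $G=(V,E)$ be a directed graph with $n\ge2$ nodes and $m$ edges. In the \emph{triggering model} $\sigma_{trig}$ \cite{KKT}, every node $v$ has a random set $T_v$ of in-neighbors, and these sets are independent. The edges $(u,v)$ with $u\in T_v$ are called \emph{live}. \emph{External influence} $\sigma_{ext}$ is a random set $X\subseteq V$ with an arbitrary distribution, independent of the $T_v$.

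In the combined model $\sigma=\sigma_{trig}\oplus\sigma_{ext}$ of \cite{KPAT}, a seed set $S$ activates the nodes reachable from $S\cup X$ along live edges, and $\sigma(S)$ is their expected number. For a set function $g$, write $\Delta_u g(B)=g(B\cup\{u\})-g(B)$.

\subsection{The model from the perspective of reverse reachability}
A \emph{reverse sample} $(R,X)$ is obtained by drawing the sets $T_v$, the set $X$, and an independent uniform root $w\in V$. The set $R$ consists of the nodes with a live path to $w$, including $w$ \cite{BBCL}. Let $Y(S)=1$ if $R$ meets $S\cup X$, and $Y(S)=0$ otherwise. Since $Y(S)=1$ exactly when $S$ activates the root,
\begin{equation}
\sigma(S)=n\,\mathbb{E}\,Y(S).\label{eq:rr}
\end{equation}

The function $g=Y$ is nonnegative and monotone, and for all $B,C\subseteq V$ it satisfies
\begin{equation}
g(C)-g(B)\le\sum_{u\in C}\Delta_u g(B).\label{eq:cover}
\end{equation}
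Indeed, if $Y(C)=1$ and $Y(B)=0$, then some $u\in C$ lies in $R$, and its term equals $1$. These three properties pass to nonnegative linear combinations, and hence to $\sigma$.

\subsection{Cost of sampling}\label{sect:cost}
Arithmetic and the choice of a uniform node have unit cost. The next two assumptions are used only to bound running time.
\begin{itemize}
\item[(S1)] The family $(T_v)_{v\in V}$ can be drawn in time $O(n+m)$.
\item[(S2)] A fresh copy of $X$ can either be listed in time $O(1+|X|)$, or be accessed through queries ``is $v\in X$?'' that take $O(1)$ time each.
\end{itemize}
Assumption (S1) is also used in \cite{KPAT}. Assumption (S2) is not stated there. It holds when there is no external influence, and when nodes enter $X$ independently with given probabilities, as in the experiments of \cite{KPAT}.

\section{Threshold Activation Problem}\label{sect:tap}
\begin{problem}[TAP]
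Given $G$, $\sigma$ and $T\le n$, find a set $A^*$ of minimum size with $\sigma(A^*)\ge T$.
\end{problem}
Fix an optimal set $A^*$ and let $o=|A^*|$. Throughout, $o\ge1$ and $T\ge1$. (If $o=0$, the ratio $|A|/|A^*|$ is undefined. If $o\ge1$ and $T<1$, any single node is optimal.)

The instance satisfies \emph{CEA} if every $B$ with $\sigma(B)<T$ admits a node $u$ with $\Delta_u\sigma(B)\ge1$.

\subsection{Results for an accurate estimator}
Let $\beta>0$, and let $f$ be a nonnegative monotone function satisfying \eqref{eq:cover}. Call $f$ \emph{accurate at} $S$ if
\[
\big|\min\{f(S),T\}-\min\{\sigma(S),T\}\big|\le\beta .
\]
The \emph{greedy sequence} of $f$ starts with $A_0=\emptyset$, and $A_i$ adds to $A_{i-1}$ a new node $u$ maximizing $\Delta_u f(A_{i-1})$. At size $s\ge1$ we consider two tests, for a high value and for a low gain:
\begin{align}
f(A_s)&\ge T-3\beta,\tag{H}\\
f(A_s)-f(A_{s-1})&<1-2\beta.\tag{L}
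\end{align}

\begin{lemma}\label{lem:greedy}
Suppose $f$ is accurate at $A^*$ and at every set of size at most $s$.
\begin{enumerate}
\item[(a)] If (H) holds, then $\sigma(A_s)\ge T-4\beta$.
\item[(b)] If (L) holds and (H) does not, then CEA is false and $\sigma(A_s)>T-o$.
\item[(c)] If neither holds, then
\[
s+1\le\big(1+\ln\min\{T,\,T/(2\beta)\}\big)\,o .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is immediate from accuracy at $A_s$.

(b) Let $B=A_{s-1}$. For every node $u$ we have $f(B)\le f(B\cup\{u\})\le f(A_s)<T-3\beta$. By accuracy, at both $B$ and $B\cup\{u\}$ the value of $\sigma$ is below $T$ and within $\beta$ of $f$. Hence
\[
\Delta_u\sigma(B)\le f(A_s)-f(B)+2\beta<1 .
\]
So $B$ violates CEA, and \eqref{eq:cover} gives $T-\sigma(A_s)\le\sigma(A^*)-\sigma(B)<o$.

(c) Put $D_i=T-\beta-f(A_i)$. Since $f(A^*)\ge T-\beta$, inequality \eqref{eq:cover} and the greedy choice give $D_{i-1}\le o\,(D_{i-1}-D_i)$. Therefore
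\[
D_i\le T(1-1/o)^i\le Te^{-i/o}.
\]
The failure of the two tests says that
\[
D_s>2\beta\qquad\text{and}\qquad D_{s-1}-D_s\ge1-2\beta .
\]
The first inequality forces $o\ge2$ and $s<o\ln(T/(2\beta))$. The sum of the two is $D_{s-1}>1$, which forces $s-1<o\ln T$. As $2\le o$, both bounds follow.
\end{proof}

\subsection{Scalable bicriteria algorithm for $\sigma_{trig}\oplus\sigma_{ext}$}
\subsubsection{Description of the algorithm}
Alg.~\ref{alg} applies the two tests once at each size $s=1,2,3,\dots$. Larger sets need more samples, so whenever $s$ reaches a power of two it draws new samples and rebuilds the greedy sequence. Round $r$ thus tests the sizes $r\le s<2r$.

Sampling halts early if some node lies in $q$ of the sets $R_i$, and we then call the round \emph{cut}. In a cut round $f(A_1)\ge nq/N\ge T$, so the very first test (H) succeeds. In any other round $f(V)=n\ge T$. Hence the algorithm always returns by size $n$.

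\begin{algorithm}[t]
\KwData{$G,\sigma_{trig},\sigma_{ext},T,\alpha,\eta$}
\KwResult{Seed set $A$}
$\beta\gets\alpha T/2$\;
\For{$r=1,2,4,8,\dots$}{
  $N\gets\lceil 24\,rn\ln(4n/\eta)/(\alpha^2T)\rceil$, \ $q\gets\lceil NT/n\rceil$\;
  Draw independent reverse samples $(R_i,X_i)$ until there are $N$ of them or some node lies in $q$ of the $R_i$\;
  Let $f=\frac nN\sum_i Y_i$ over the samples drawn, and $A_0=\emptyset$\;
  \For{$s=1$ \KwTo $2r-1$}{
    Form $A_s$ from $A_{s-1}$ by a greedy step for $f$\;
    \If{$s\ge r$}{
      \lIf{\textup{(H)} holds}{\Return $A_s$}
      \lIf{\textup{(L)} holds}{report a violation of CEA and \Return $A_s$}
    }
  }
}
\caption{Greedy threshold activation with reverse samples}
\label{alg}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\sigma=\sigma_{trig}\oplus\sigma_{ext}$, let $1\le T\le n$ with $\sigma(\emptyset)<T$, and let $\alpha,\eta\in(0,1)$. With probability at least $1-\eta$, Alg.~\ref{alg} and its output $A$ satisfy all of the following.
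\begin{enumerate}
\item If no violation is reported, then $\sigma(A)\ge T-2\alpha T$.
\item $|A|\le\big(1+\ln\min\{T,1/\alpha\}\big)\,|A^*|$.
\item If a violation is reported, then CEA is false and $\sigma(A)>T-|A^*|$.
\item Under (S1) and (S2), the running time is $O(\alpha^{-2}\log(n/\eta)(n+m)|A|)$.
\end{enumerate}
\end{theorem}
Under CEA, item 3 excludes a report, so item 1 gives \eqref{eq:act}. Item 2 gives \eqref{eq:size}, with logarithms to base $e$ or $2$, and item 4 is \eqref{eq:time}. Without CEA, items 1 and 3 together give \eqref{eq:fallback}.

\begin{proof}
Imagine that all $N$ samples of every round are drawn in advance, and that the algorithm reads only a prefix of them. Let $\bar f=\frac nN\sum_{i=1}^N Y_i$. Then $f\le\bar f$, with equality unless the round is cut. By Lemma~\ref{lem:sample} below, with probability at least $1-\eta$, every round $r$ satisfies:
\begin{itemize}
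\item[$(*)$] $\bar f$ is accurate at $A^*$ and at all sets of size less than $2r$, and $\sum_{i=1}^N|X_i|\le2NT$.
\end{itemize}
Assume that this is so.

If the last round is cut, then no violation is reported and $\bar f(A)\ge f(A)\ge T$, so $\sigma(A)\ge T-\beta$. Otherwise Lemma~\ref{lem:greedy}(a),(b) apply. This proves items 1 and 3.

Item 2 is trivial if $|A|=1$. If $|A|\ge2$, then both tests failed at size $s=|A|-1$, necessarily in a round that was not cut. Lemma~\ref{lem:greedy}(c) gives item 2, because $T/(2\beta)=1/\alpha$.

By Lemma~\ref{lem:time} below, round $r$ takes time $O(q(n+m))$, where $q=O(r\alpha^{-2}\log(n/\eta))$. The values of $r$ that occur are powers of two not exceeding $|A|$, so their sum is less than $2|A|$. This proves item 4.
\end{proof}

\subsubsection{Estimation of $\sigma$}\label{sect:est}
We use the Chernoff bound in the following form (see, e.g., \cite[Lemma~1]{TIM}). If $\bar Z$ is the average of $N$ independent copies of a random variable in $[0,n]$ with mean $\mu$, then for $\beta>0$,
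\[
\Pr\big(|\bar Z-\mu|\ge\beta\big)\le2\exp\Big(-\frac{N\beta^2}{n(2\mu+\beta)}\Big).
\]
Let $\beta\le T$ and $\rho=2\exp(-N\beta^2/(3nT))$. If $\mu\le T$, then $|\bar Z-\mu|\le\beta$ except with probability $\rho$. If $\mu>T$, multiplying the variables by $T/\mu$ shows that $\bar Z\ge T-\beta$ except with probability $\rho$. In both cases,
\begin{equation}
\Pr\big(|\min\{\bar Z,T\}-\min\{\mu,T\}|>\beta\big)\le\rho.\label{eq:chernoff}
\end{equation}

\begin{lemma}\label{lem:sample}
With probability at least $1-\eta$, condition $(*)$ holds in every round.
\end{lemma}
\begin{proof}
In round $r$, the choice of $N$ gives $\rho\le2(\eta/(4n))^{2r}$. By \eqref{eq:rr} and \eqref{eq:chernoff}, accuracy at any fixed set fails with probability at most $\rho$. The bound on $\sum_i|X_i|$ also fails with probability at most $\rho$, since $\mathbb{E}|X|\le\sigma(\emptyset)<T$. There are at most $(n+1)^{2r-1}+2\le(2n)^{2r}$ conditions in $(*)$. The total failure probability is therefore at most $\sum_{r\ge1}2(\eta/2)^{2r}<\eta$.
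\end{proof}

\subsubsection{Computation of a round}
\begin{lemma}\label{lem:time}
Under (S1) and (S2), Alg.~\ref{alg} can be implemented so that each round satisfying $(*)$ takes time $O(q(n+m))$.
\end{lemma}
\begin{proof}
Find each $R_i$ by a backward search from its root, reading $T_v$ only when $v$ is reached. By the stopping rule, each node is reached in at most $q$ searches. So it suffices to draw $q$ copies of $(T_v)_{v\in V}$ and to use the $j$th copy of $T_v$ on the $j$th visit to $v$. All these sets are independent and none is read twice, so the samples have the required joint distribution. This takes time $O(q(n+m))$, and $\sum_i|R_i|\le qn$.

Deciding which $R_i$ meet $X_i$ takes at most $qn$ queries. If the $X_i$ are listed instead, listing them costs $O(N+NT)=O(qn)$. Samples with $R_i\cap X_i\ne\emptyset$ count as covered from the start.

For each node, keep the list of samples containing it and the number of them still uncovered. A greedy step scans the $n$ counters, picks a node, and decrements the counters of all members of each newly covered sample. No sample is newly covered twice, so all steps together take time $O(rn+qn)=O(qn)$.
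\end{proof}

\section{Evaluation of STAB}\label{sect:stab}
STAB draws $\ell$ complete realizations of the live edges and of $X$. It gives a random rank to each of the $n\ell$ pairs of a node and a realization, and keeps for each node a sketch of at most $k$ ranks. It then adds seeds greedily, using one of two estimators $C1$ and $C2$, until the estimate reaches $T-\alpha T$.

The theorem of \cite{KPAT} allows $\ell=\lceil\alpha^{-2}\log(2n^3/\eta)\rceil$. This value comes from Hoeffding's inequality for variables in $[0,T]$. However, one realization can activate as many as $n$ nodes, so a rare event can account for almost all of $\sigma$.

\subsection{A counterexample}
Let $G$ have $n>100$ nodes and no edges, and set $T=100$, $\alpha=1/10$, $\eta=1/4$. Fix a node $z$ and let $p=99/(n-1)$. Consider two instances.
\begin{itemize}
\item In $I_0$, the set $X$ is always empty. Then $\sigma(S)=|S|$ and CEA holds. Bound \eqref{eq:act} requires $|A|\ge80$.
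\item In $I_1$, the set $X$ is $V\setminus\{z\}$ with probability $p$ and is otherwise empty. Then
\[
\sigma(S)=99+|S\cap\{z\}|+(1-p)|S\setminus\{z\}| .
\]
Every set below the threshold omits $z$, whose gain is $1$. So CEA holds and $o=1$. Bound \eqref{eq:size} requires $|A|\le47$.
\end{itemize}

\begin{proposition}\label{prop:lower}
Suppose an algorithm sees $\sigma_{ext}$ only through independent copies of $X$. Suppose that on $I_0$ it satisfies \eqref{eq:act} with probability at least $3/4$. Suppose also that on $I_1$, with probability at least $3/4$, it satisfies \eqref{eq:size} and uses at most $\ell$ copies. Then $\ell\ge(n-1)/198$.
\end{proposition}
\begin{proof}
Consider the event that the algorithm returns at most $47$ nodes after using at most $\ell$ copies. Its probability is at most $1/4$ on $I_0$ and at least $3/4$ on $I_1$. Run the algorithm on both instances with the same internal randomness. The event has the same outcome in both runs unless one of the first $\ell$ copies in $I_1$ is nonempty, which has probability at most $p\ell$. Hence $p\ell\ge1/2$.
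\end{proof}

For large $n$, STAB with the permitted value $\ell=O(\log n)$ therefore fails its guarantee on $I_0$ or on $I_1$, for every $k$ and either estimator. Increasing $\ell$ does not restore the theorem. An algorithm that spends $\Omega(n)$ time per copy, as STAB does, needs time $\Omega(n^2)$ on $I_1$, whereas \eqref{eq:size} and \eqref{eq:time} allow only $O(n\log n)$. For the same reason, (S2) cannot be weakened to allow time $\Theta(n)$ for every copy of $X$.

\subsection{Guarantees with larger parameters}
\begin{proposition}\label{prop:stab}
Assume the hypotheses of Theorem~\ref{thm:main} and CEA. Run STAB with estimator $C2$, with $\ell\ge27n\ln(2^{n+1}/\eta)/(\alpha^2T)$ and $k>n\ell$. With probability at least $1-\eta$, its output satisfies \eqref{eq:act} and $|A|\le(1+\ln T)|A^*|$.
\end{proposition}
\begin{proof}
Since $k>n\ell$, no sketch is full, so all threshold ranks equal $1$ and $C2$ is almost surely an exact count. STAB thus follows the greedy sequence of $f$, where $f(S)$ is the average number of nodes that $S$ activates in the $\ell$ realizations. This $f$ is a nonnegative combination of indicators $Y$, one for each realization and root, so it is monotone and satisfies \eqref{eq:cover}.

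Take $\beta=\alpha T/3$, so that STAB's stopping rule is (H). By \eqref{eq:chernoff} with $N=\ell$, the function $f$ is accurate at all $2^n$ sets with probability at least $1-\eta$. In that case $\sigma(A)\ge T-4\beta\ge T-2\alpha T$. The size bound is trivial if $|A|\le1$. Otherwise (H) fails at $s=|A|-1$, and (L) fails there too, by CEA and Lemma~\ref{lem:greedy}(b). Now apply Lemma~\ref{lem:greedy}(c).
\end{proof}

\section{Related work}\label{sect:rw}
The triggering model is due to Kempe et al.\ \cite{KKT}. The recurrence for $D_i$ is the classical one of Nemhauser et al.\ \cite{NWF}, and Goyal et al.\ \cite{GBLV} proved bicriteria bounds for greedy seed minimization. Zhang et al.\ \cite{ZCSWZ} close the last gap to the threshold with one extra seed, an idea that also underlies Lemma~\ref{lem:greedy}(c). Their analysis needs estimates whose relative error is polynomially small in $n$. Crawford et al.\ \cite{CKT} analyze greedy covering with an approximate oracle and show that the bottom-$k$ sketch estimator is not submodular. Our estimator satisfies \eqref{eq:cover} exactly, so errors do not accumulate over the greedy steps.

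The sampling tools are all known. Reverse influence sampling was introduced by Borgs et al.\ \cite{BBCL}. Tang et al.\ \cite{TIM} analyzed it by a union bound over small sets and extended it to the triggering model, and Sun et al.\ \cite{SCYC} used it with self-activating nodes. Stopping once some node has been reached often enough appears in SKIM \cite{SKIM}. Sadeh et al.\ \cite{SCK} describe that rule for reverse searches, and also the splitting of complete realizations used in Lemma~\ref{lem:time}. They give rare-event lower bounds of the same kind as Proposition~\ref{prop:lower}. Doubling the sample size is standard; see, e.g., \cite{IMM}.

The closest work is that of Han et al.\ \cite{Han}, who run greedy on reverse samples for seed minimization with costs and without external influence. They obtain activation $(1-\alpha)T$ with ratio $O(\ln(1/\alpha))$ by invoking the theorem of \cite{GBLV}, so the $\ln(1/\alpha)$ bound in Theorem~\ref{thm:main} is essentially theirs. Their union bound ranges over sets of size up to $(1-\alpha)T$. Their expected time bound has the factor $\max_v\sigma(\{v\})$ where \eqref{eq:time} has $|A|$. That factor can be $n$ when one seed suffices, so their result does not imply \eqref{eq:time}. Pan et al.\ \cite{Pan} also apply reverse sampling to threshold problems, and address the dependence of the sample size on the unknown number of seeds. What is added here is the matched pair of tests (H) and (L), which yields the ratio $1+\ln T$, the detection of CEA violations and the bound $T-|A^*|$ from one short lemma, together with a schedule that charges the sampling to the size of the output.

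For influence maximization, Seddighin \cite{Sed} and Zhang \cite{Zha} recently removed the factor of the seed budget from the running time by more elaborate methods. We do not use these results, and we do not claim that the factor $|A|$ in \eqref{eq:time} is necessary.

\section{Conclusion}
The theorem of \cite{KPAT} fails for STAB because a logarithmic number of realizations can miss rare, large activations. For $T\ge1$ and a nonempty optimum, all of its bounds hold for greedy selection on reverse samples, with the time bound subject to (S1) and (S2). The proof consists of one greedy lemma, one union bound and a count of node visits, and it improves the ratio to $1+\ln T$.

\end{document}
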